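\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Dsym}{D^{\mathrm{sym}}}
\DeclareMathOperator{\ggrad}{grad}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\intr}{int}

\title[Complexity of Riemannian Stationarity]{On the Complexity of Riemannian Stationarity in Dually Flat Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many gradient evaluations are needed to make the Riemannian gradient small on a dually flat manifold under two-sided relative smoothness. For every Legendre potential in dimension $n$, a point with Riemannian gradient norm at most $\eps$ can be found with $O(L\Delta/\eps^2+\log\log\log n)$ evaluations, where $L$ is the smoothness constant and $\Delta$ the initial optimality gap. No condition on the cubic tensor is needed. Both terms are optimal. In particular, no dimension-free bound exists, even for randomized methods and convex objectives with relative condition number three. We also give an explicit randomized method with additive term $\log\log n$, and a dimension-free correction of mirror descent for separable potentials.
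\end{abstract}

\maketitle

\section{Introduction}

If $f$ has an $L$-Lipschitz gradient and $f(x_0)-\inf f\le\Delta$, gradient descent finds a point with gradient norm at most $\eps$ in $O(L\Delta/\eps^2)$ steps. This bound is optimal~\cite{CDHS}, does not depend on the dimension, and carries over to Riemannian manifolds under Levi--Civita Lipschitz conditions~\cite{BAC}. Relative smoothness~\cite{BBT,LFN,BSTV} compares the curvature of $f$ with that of a convex potential $\vphi$ instead. Its two-sided form reads
\begin{equation}\label{eq:N}
 -L\,g(x)\preceq\partial^2f(x)\preceq L\,g(x)\quad\text{for all }x,\qquad g:=\partial^2\vphi. \tag{N}
\end{equation}
Elshiaty and Petra~\cite{EP} showed that \eqref{eq:N} is equivalent to $\|\nabla^\ast_v\ggrad f\|_g\le L\|v\|_g$, where $\nabla^\ast$ is the dual connection of the Hessian metric $g$. It is therefore the dually flat counterpart of a Lipschitz gradient.

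The corresponding complexity bound does not follow from this equivalence. Mirror descent controls the gradient only in a metric averaged along each step, and the metric at the iterate may be very different. To obtain a bound on $\|\ggrad f\|_g$ itself, \cite[Theorem~4.3]{EP} assumes a bound on the cubic tensor along the trajectory. We ask what can be achieved, by any method, from \eqref{eq:N} alone. Our main result, Theorem~\ref{thm:main}, shows that the worst-case number of queries in sufficiently high dimension $n$ is
\[
 \Theta\Bigl(\frac{L\Delta}{\eps^2}+\log\log\log n\Bigr).
\]
Thus the Euclidean rate holds however fast the metric varies. Metric variation costs only an additive number of queries, and this number is unbounded in the dimension.

\subsection*{Related Work}
Most guarantees for nonconvex Bregman methods use a measure built from a whole step, such as the divergence between consecutive iterates~\cite{BSTV} or the Bregman forward--backward envelope~\cite{FH}. Zhang~\cite{Zhang} showed that step-based measures can underestimate the Euclidean gradient norm by an unbounded factor. Bounds on the gradient itself have been obtained under hypotheses that restrict the variation of the metric: generalized self-concordance~\cite{DSU}, kernel conditioning~\cite{Zhang}, dual kernel conditioning~\cite{QMZ}, and the cubic condition of~\cite{EP}, which is our starting point. As in~\cite{EP}, we study the intrinsic gradient norm. Whether a point near the boundary nearly satisfies the Karush--Kuhn--Tucker conditions is a separate question~\cite{CLS}.

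Several of our tools have antecedents. Lemma~\ref{lem:exchange} is a two-sided relative of Bregman cocoercivity~\cite{DEH}. The last step of the upper bound is in the spirit of the smooth variational principle of Borwein and Preiss~\cite{BP}. Nearly nonsmooth potentials were used for lower bounds on function values in~\cite{DTAB}, and our treatment of randomized methods follows the standard simulation argument, as in~\cite{CDHS}.

\subsection*{Contribution and Organisation}
We prove the following.
\begin{enumerate}
\item \textit{The complexity of Riemannian stationarity.}
 \begin{enumerate}
 \item \textit{Upper bound.} Mirror steps of rapidly decreasing length shrink the segment over which the metric is averaged, at a bounded total loss. A variational step then finds a point whose metric dominates an averaged one; see Section~\ref{sec:upper}.
 \item \textit{Lower bound.} We construct a potential, known to the method, for which $\Omega(\log\log\log n)$ queries are necessary; see Section~\ref{sec:lower}.
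 \end{enumerate}
\item \textit{Explicit methods.}
 \begin{enumerate}
 \item \textit{General potentials.} The variational step requires nonconvex computations with $\vphi$. A random step avoids them, with $\log\log n$ in place of $\log\log\log n$; see Section~\ref{sec:random}.
 \item \textit{Separable potentials.} A coordinatewise correction of mirror descent needs no additional query; see Section~\ref{sec:separable}.
 \end{enumerate}
\end{enumerate}
Section~\ref{sec:setting} fixes the setting and proves three elementary estimates. Appendix~\ref{app} constructs the building blocks of the lower bound.

\subsection*{Notation}
Derivatives in affine coordinates are denoted by $\partial$, and $\partial f[v]$, $\partial^2f[v,v]$ are directional derivatives. The Euclidean norm and pairing are $|\cdot|$ and $\la\cdot,\cdot\ra$, and $e_i$ is a coordinate vector. The letters $c,C$ denote positive absolute constants, which may change from line to line.

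\section{Geometric Setting}\label{sec:setting}

\subsection{Legendre potentials}
A \emph{Legendre potential} is a proper lower semicontinuous Legendre function $\vphi:\R^n\to(-\infty,+\infty]$ that is smooth on $M=\intr\dom\vphi$, with $g=\partial^2\vphi\succ0$. The dual coordinate $\eta_x=\partial\vphi(x)$ is a diffeomorphism of $M$ onto $M^\ast=\intr\dom\vphi^\ast$ \cite[Theorem~26.5]{Rock}. For smooth $f:M\to\R$ we write
\[
 G_x:=\partial f(x),\qquad \|p\|_{\ast,x}^2:=\la p,g(x)^{-1}p\ra,
\]
so that $\|\ggrad f(x)\|_{g(x)}=\|G_x\|_{\ast,x}$. We call $x$ \emph{$\eps$-stationary} if this norm is at most $\eps$.

Let $D_f(y,x)=f(y)-f(x)-\la G_x,y-x\ra$, let $D=D_\vphi$, and let $\Dsym(x,y)=D(x,y)+D(y,x)$. The dual divergence based at $x\in M$ is
\begin{equation}\label{eq:Psi}
 \Psi_x(p):=\vphi^\ast(\eta_x+p)-\vphi^\ast(\eta_x)-\la p,x\ra
 =\sup_{u\in M}\bigl\{\la p,u-x\ra-D(u,x)\bigr\}.
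\end{equation}
It is convex and nonnegative, and $\Psi_x(\eta_y-\eta_x)=D(x,y)$. The sublevel sets of $D(\cdot,x)$ and $\Psi_x$ in $\R^n$ are compact \cite[Corollary~14.2.2]{Rock}. Along a segment from a point of $M$ to a boundary point of $M$, the derivative of $\vphi$ tends to $+\infty$ \cite[Lemma~26.2]{Rock}.

In the rest of this section, $f$ is bounded below and satisfies \eqref{eq:N} with $L=1$. The general case follows by passing to $f/L$. Thus $\vphi\pm f$ are convex and $|D_f|\le D$.

\subsection{Mirror steps}
The mirror step $T_s(x)$ is the point with dual coordinate $\eta_x-sG_x$. We measure stationarity at scale $s$ by
\[
 \A_s(x):=\frac{\Psi_x(-sG_x)}{s^2}=\int_0^1(1-t)\,\|G_x\|^2_{\ast,T_{ts}(x)}\,dt .
\]
Up to a factor of two, this is the envelope measure of~\cite{FH}. It can be computed from $G_x$ and $\vphi$. We recall the standard descent estimate.

\begin{lemma}[Descent]\label{lem:descent}
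For $0<s<1$, the step $T_s(x)$ is well defined and $f(T_s(x))\le f(x)-s\A_s(x)$.
\end{lemma}
\begin{proof}
By \eqref{eq:Psi} and $D_f\le D$, we have $\Psi_x(-G_x)\le f(x)-\inf f<\infty$. Hence $\eta_x-G_x\in\dom\vphi^\ast$ and $\eta_x-sG_x\in M^\ast$. The point $y=T_s(x)$ attains the supremum in \eqref{eq:Psi} for $p=-sG_x$, so
\[
 f(y)-f(x)\le\la G_x,y-x\ra+s^{-1}D(y,x)=-s^{-1}\Psi_x(-sG_x).\qedhere
\]
\end{proof}

\subsection{Gradient differences}
Condition \eqref{eq:N} gives no Lipschitz bound on $G_y-G_x$ in the metric at an endpoint \cite[Section~3.2]{EP}. We use two substitutes.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
Let $x,y\in M$, $a=\eta_y-\eta_x$ and $e=G_y-G_x$. Then
\[
 \Psi_x\Bigl(\frac{a+e}2\Bigr)+\Psi_x\Bigl(\frac{a-e}2\Bigr)\le\Psi_x(a)=D(x,y).
\]
\end{lemma}
\begin{proof}
The convex functions $\vphi_\pm=(\vphi\pm f)/2$ add up to $\vphi$. Bounding $\vphi_+$ from below by its tangent at $y$, and $\vphi_-$ by its tangent at $x$, gives
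\[
 \vphi^\ast\Bigl(\eta_x+\frac{a+e}2\Bigr)\le
 \la\partial\vphi_+(y),y\ra-\vphi_+(y)+\la\partial\vphi_-(x),x\ra-\vphi_-(x).
\]
Interchanging $\vphi_+$ and $\vphi_-$ gives the corresponding bound for $-e$. The two right-hand sides add up to $\vphi^\ast(\eta_x)+\vphi^\ast(\eta_y)$. Subtracting $2\vphi^\ast(\eta_x)+\la a,x\ra$ proves the claim.
\end{proof}

\begin{lemma}[Metric domination]\label{lem:domination}
Let $x,y\in M$ and $\bar g(x,y):=\int_0^1g(x+t(y-x))\,dt$. If $\bar g(x,y)\preceq\Lambda g(y)$, then $\|G_y-G_x\|^2_{\ast,y}\le\Lambda\Dsym(x,y)$.
\end{lemma}
\begin{proof}
Put $g_t=g(x+t(y-x))$. For every $v$, condition \eqref{eq:N} and Cauchy--Schwarz give
\[
 \la G_y-G_x,v\ra\le\int_0^1\|y-x\|_{g_t}\|v\|_{g_t}\,dt
 \le\sqrt{\Dsym(x,y)}\,\sqrt\Lambda\,\|v\|_{g(y)}.\qedhere
\]
\end{proof}

\section{The Complexity of Riemannian Stationarity}\label{sec:main}

A \emph{method} knows $\vphi$, a starting point $x_0\in M$, and positive numbers $L,\Delta,\eps$. It queries $f$ at adaptively chosen points of $M$ and then returns a point. Only queries to $f$ are counted. The method \emph{succeeds} if its output is $\eps$-stationary with probability at least $2/3$ for every smooth $f$ satisfying \eqref{eq:N} and $f(x_0)-\inf f\le\Delta$. Our upper bounds use only gradients. Our lower bound holds even if a query returns the value and all derivatives of $f$.

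\begin{theorem}[Complexity of Riemannian stationarity]\label{thm:main}
Let $n\ge16$ and $L\Delta/\eps^2\ge1$.
\begin{enumerate}
\item[(U)] For every Legendre potential on $\R^n$ and every $N\ge1$, a deterministic method with at most $N+C(1+\log\log\log n)$ queries returns $y\in M$ with
\[
 \|\ggrad f(y)\|^2_{g(y)}\le CL\Delta/N .
\]
\item[(L)] For every $n\ge C$ there is a Legendre potential with $M=M^\ast=\R^n$ such that every successful randomized method started at $0$ makes at least $c\log\log\log n$ queries. This remains true if $f$ is known to satisfy $\frac L3g\preceq\partial^2f\preceq Lg$.
\end{enumerate}
Consequently, for $n\ge C(L\Delta/\eps^2)^3$, the number of queries needed in the worst case over Legendre potentials and starting points is
\[
 \Theta\bigl(L\Delta/\eps^2+\log\log\log n\bigr),
\]
for deterministic and for randomized methods.
\end{theorem}

The lower inequality in \eqref{eq:N} is automatic for convex $f$, but it cannot be dropped in general. For negative entropy, the concave function $\sqrt x$ has Riemannian gradient norm $1/2$ everywhere \cite[Section~4.3]{EP}. Plain mirror descent does not achieve (U), even for a linear objective.

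\begin{example}[Failure of mirror descent]
Fix $\alpha>0$. Choose a smooth positive function $g^\ast$ on $\R$ that is integrable on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and satisfies $g^\ast(-\alpha k)=k$ for all integers $k\ge1$. Define $\vphi^\ast$ by $\partial\vphi^\ast(\eta)=\int_{-\infty}^\eta g^\ast$. Its conjugate is a Legendre potential with $M=(0,\infty)$. For $f(x)=x$, mirror descent with step size $\alpha$ from $\eta_0=0$ has $\eta_k=-\alpha k$. Hence $\|\ggrad f(x_k)\|^2_{g(x_k)}=k\to\infty$.
\end{example}

\begin{remark}[Convex objectives]
If $f$ is convex with minimizer $x^\ast\in M$, then $N$ mirror steps reduce the gap to $O(LD(x^\ast,x_0)/N)$ \cite[Theorem~3.1]{LFN}. Applying (U) afterwards gives $\|\ggrad f(y)\|_{g(y)}^2=O(L^2D(x^\ast,x_0)/N^2)$.
\end{remark}

\subsection{Proof of the upper bound}\label{sec:upper}
We keep the normalization $L=1$. Lemma~\ref{lem:descent} makes $\A_s$ small at a fixed scale $s$. We first pass to much smaller scales, and then to the norm at a point.

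\subsubsection{Shrinking the scale}
\begin{proposition}[Refinement step]\label{prop:refine}
Let $x\in M$, $0<s\le1/16$, $s'=s^{3/2}$ and $r=s'(1+s)/(1-2s')$, so that $r<s/3$. For $t\in[0,s-r]$ put $y_t=T_t(x)$ and
\[
 B(t):=\frac{\Psi_{y_t}(-rG_x)+2s'D(y_t,x)}{(s')^2}.
\]
Then $\A_{s'}(y_t)\le B(t)$. If $t$ is random with density $2(s-r-t)/(s-r)^2$, then
\[
 \EE B(t)\le e^{5\sqrt s}\A_s(x).
\]
\end{proposition}
\begin{proof}
Let $d=\frac12\bigl((1+t)G_x-G_{y_t}\bigr)$. Lemma~\ref{lem:exchange}, based at $y_t$, gives $\Psi_{y_t}(d)\le D(y_t,x)$. Moreover,
\[
 -s'G_{y_t}=2s'\,d+(1-2s')\Bigl(-\frac{s'(1+t)}{1-2s'}\,G_x\Bigr).
\]
Since $\Psi_{y_t}$ is convex, nonnegative and nondecreasing along rays from $0$, the first claim follows.

Let $\chi(u)=\Psi_x(-uG_x)$. Then $\chi(s)=\int_0^s(s-u)\chi''(u)\,du$, and
\[
 \Psi_{y_t}(-rG_x)=\int_t^{t+r}(t+r-u)\chi''(u)\,du,\qquad
 D(y_t,x)=\int_0^tu\,\chi''(u)\,du .
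\]
In the first of these two integrals, $s-r-t\le s-u$. Fubini's theorem therefore gives
\[
 \EE\,\Psi_{y_t}(-rG_x)\le\frac{r^2}{(s-r)^2}\,\chi(s).
\]
For the second, $u\,\mathbb P(t\ge u)\le u(1-u/s)^2\le(s-u)/4$, so $\EE D(y_t,x)\le\chi(s)/4$. With $\sigma=\sqrt s\le1/4$ and $\chi(s)=s^2\A_s(x)$, we obtain
\[
 \EE B(t)\le\Bigl[\Bigl(\frac{1+\sigma^2}{1-\sigma-3\sigma^3}\Bigr)^2+\frac\sigma2\Bigr]\A_s(x)
 \le\Bigl(e^{4\sigma}+\frac\sigma2\Bigr)\A_s(x)\le e^{5\sigma}\A_s(x).\qedhere
\]
\end{proof}

The function $B$ depends on $f$ only through $G_x$. A deterministic method can therefore choose $t$ by minimizing $B$.

\subsubsection{From the averaged metric to the metric at a point}
The average $\bar g(b,u)$ is the Hessian in $u$ of
\[
 W(u):=\int_0^1D\bigl(b+t(u-b),b\bigr)\,\frac{dt}{t^2}.
\]
If we subtract a multiple of $W$ from the objective of a mirror step, the second-order condition at the minimizer gives the hypothesis of Lemma~\ref{lem:domination}. The admissible multiple depends on the size of $W$. This is the only place where the dimension enters.

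\begin{proposition}[Variational step]\label{prop:variational}
Let $\ell=9\log(40n)$ and $0<s\le\ell^{-1/2}$. Given $x\in M$ and $G_x$, one further query suffices to find $y\in M$ with $\|G_y\|^2_{\ast,y}\le300\,\A_s(x)$.
\end{proposition}
\begin{proof}
We may assume $G_x\ne0$. Put $h=s^2\A_s(x)>0$ and
\[
 E(u):=2D(u,x)+s\la G_x,u-x\ra+h .
\]
Then $E(x)=h$, and \eqref{eq:Psi} gives
\begin{equation}\label{eq:E}
 D(u,x)\le E(u),\qquad -E(u)-h\le s\la G_x,u-x\ra\le E(u).
\end{equation}

\emph{Step 1: the query point.}
The set $S=\{u\in M:E(u)<2h\}$ is open, bounded and convex. By John's theorem~\cite{John}, there are a point $u_0$ and a Euclidean norm $|\cdot|_J$ such that
\[
 \{|u-u_0|_J<1\}\subset S\subset\{|u-u_0|_J\le n\}.
\]
Let $b$ maximize $E(u)-32h|u-u_0|_J^2$ over $|u-u_0|_J\le1/2$. This function is nonnegative at $u_0$ and negative where $|u-u_0|_J\ge1/4$. Hence $|b-u_0|_J<1/4$ and its derivative vanishes at $b$. Since $D_E=2D$, maximality gives
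\begin{equation}\label{eq:touch}
 D(u,b)\le16h\,|u-b|_J^2\qquad\text{if }|u-b|_J\le1/4 .
\end{equation}
Also $E(b)<2h$. We query $G_b$ and define
\[
 U(u):=\frac{s^2\la G_b,u-b\ra^2}{100\,h},\qquad
 Z:=\{u\in\R^n:E(u)+D(u,b)\le4h\}.
\]
The set $Z$ is compact and convex, and it contains $b$.

\emph{Step 2: $U\le h$ and $W\le\ell h$ on $Z$.}
Let $u\in Z\cap M$. By \eqref{eq:E}, $s|\la G_x,u-b\ra|\le7h$. The three-point identity and $|D_f|\le D$ give
\[
 |\la G_b-G_x,u-b\ra|=|D_f(u,x)-D_f(u,b)-D_f(b,x)|\le6h .
\]
As $s\le1/2$, it follows that $U(u)\le h$. By continuity, this holds on all of $Z$.

For $u\in Z$, convexity gives $x+\frac14(u-x)\in S$. Hence $|u-x|_J\le8n$ and $|u-b|_J\le10n$. Put $\omega_u(t)=D(b+t(u-b),b)$. Convexity gives $\omega_u(t)\le4ht$, and \eqref{eq:touch} gives $\omega_u(t)\le(40n)^2ht^2$ for $t\le1/(40n)$. Splitting the integral at $t=(40n)^{-2}$, we get
\[
 W(u)\le h+8h\log(40n)\le\ell h .
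\]
The same bounds show that $\omega_u(t)/t^2$ is uniformly bounded. For $t<1$ it is continuous in $u\in Z$, so $W$ is continuous on $Z$ by dominated convergence.

\emph{Step 3: the output.}
Let $y$ minimize the lower semicontinuous function
\[
 \Phi:=E+D(\cdot,b)-U-W/\ell
\]
over $Z$. We claim that $y\in M$. Otherwise, consider the segment $b+\tau(y-b)$, $0\le\tau\le1$. The function $E+D(\cdot,b)$ equals $3\vphi$ up to an affine term, so it is continuous on this segment and its derivative tends to $+\infty$ as $\tau\uparrow1$. On the other hand, $U$ and
\begin{equation}\label{eq:Wradial}
 W(b+\tau(y-b))=\tau\int_0^\tau\omega_y(t)\,t^{-2}\,dt
\end{equation}
have bounded derivatives in $\tau$. This contradicts minimality.

Since $\Phi(y)\le\Phi(b)<2h$, Step~2 gives $E(y)+D(y,b)<4h$. Thus $y$ is an unconstrained local minimizer of $\Phi$. Differentiation under the integral gives $\partial^2W(y)=\bar g(b,y)$. Hence $\partial\Phi(y)=0$ and
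\begin{equation}\label{eq:second-order}
 3g(y)\succeq\frac{s^2}{50h}\,G_bG_b^\top+\frac1\ell\,\bar g(b,y).
\end{equation}

\emph{Step 4: the gradient at $y$.}
We have $D_U(b,y)=U(y)$, and differentiating \eqref{eq:Wradial} at $\tau=1$ gives $D_W(b,y)=D(y,b)$. Therefore
\[
 3D(b,y)-U(y)-D(y,b)/\ell=D_\Phi(b,y)=\Phi(b)-\Phi(y)\le4h .
\]
It follows that $D(b,y)\le2h$ and $\Dsym(b,y)\le6h$. By \eqref{eq:second-order} and Lemma~\ref{lem:domination},
\[
 \|G_b\|^2_{\ast,y}\le150\,h/s^2,\qquad
 \|G_y-G_b\|^2_{\ast,y}\le18\,\ell h\le18\,h/s^2 .
\]
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(U)]
Take $N$ mirror steps of size $s_0=1/16$. By Lemma~\ref{lem:descent}, the queried point with the smallest value of $\A_{s_0}$ satisfies $\A_{s_0}\le16\Delta/N$. Starting there, apply Proposition~\ref{prop:refine} $J$ times, with $s_j=16^{-(3/2)^j}$ and one query each time. Since $\sum_j\sqrt{s_j}\le1/2$, we reach a point $x$ with known gradient and
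\begin{equation}\label{eq:refined}
 \A_{s_J}(x)\le16e^{5/2}\Delta/N\le200\,\Delta/N .
\end{equation}
The least $J$ with $s_J\le\ell^{-1/2}$ is $O(1+\log\log\log n)$. Proposition~\ref{prop:variational} now gives the result.
\end{proof}

\subsection{Proof of the lower bound}\label{sec:lower}
We use the elementary bound
\begin{equation}\label{eq:test}
 \|\ggrad f(x)\|^2_{g(x)}\ge\frac{(\partial f(x)[v])^2}{g_x(v,v)}\qquad(v\ne0).
\end{equation}
The coordinates are indexed by a tree. A large coordinate switches on a hidden linear term in a block $z$ of its children, in a region where the metric is almost degenerate in $z$. Leaving this region means crossing a smoothed kink. The kink switches on a second hidden linear term, in a block $w$ where the metric is again almost degenerate. Either way, stationarity forces a hidden child coordinate to be large, and the argument repeats. A query reveals only one more generation.

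\subsubsection{Two building blocks}
The next two lemmas are proved in Appendix~\ref{app}. Their constant $C_0\ge1$ is independent of $m$ and $K$.

\begin{lemma}[Switch]\label{lem:switch}
For every $m\ge1$ there are smooth functions $P,p_1,\dots,p_m$ of $(t,z)\in\R\times\R^m$, with $P$ convex and $\partial P(0)=0$, such that:
\begin{enumerate}
\item[(a)] $|\partial P|,|\partial p_i|\le C_0$, $\ \partial^2P\preceq C_0I$, and $\pm\partial^2p_i\preceq C_0\,\partial^2P$;
\item[(b)] if $t\le1$, then $\partial_tP=0$ and $p_i=0$;
\item[(c)] if $t\ge2$ and $|z|<7/2$, then $\partial_zP=0$ and $p_i=z_i$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Kink]\label{lem:kink}
For every $m\ge1$ and $K\ge2$ there are smooth functions $Q_K,q_{K,1},\dots,q_{K,m}$ of $(z,w)\in\R^m\times\R^m$, with $Q_K$ convex and $\partial Q_K(0)=0$, such that:
\begin{enumerate}
\item[(a)] $|\partial q_{K,i}|\le C_0$, $\ \partial^2Q_K\preceq C_0e^{2K}I$, and $\pm\partial^2q_{K,i}\preceq C_0\,\partial^2Q_K$;
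\item[(b)] if $|(z,w)|<e^{-2K}$, then $q_{K,i}=0$;
\item[(c)] if $v$ is a direction in the $z$-variables with $|v|\le1$, and either $|z|<1$ or $v\perp z$, then $\partial Q_K[v]=\partial q_{K,i}[v]=0$ and $\partial^2Q_K[v,v]\le C_0$;
\item[(d)] if $|z|\ge3$ and $|w_i|\le1$, then
\[
 \partial_{w_i}q_{K,i}=1,\qquad|\partial_{w_i}Q_K|\le C_0|w_i|,\qquad\partial^2_{w_i}Q_K\le C_0(w_i^2+1/K).
\]
\end{enumerate}
\end{lemma}

\subsubsection{The potential and the objectives}
Fix a smooth convex function $\psi:\R\to\R$ with
\begin{equation}\label{eq:ramp}
 \psi=0\text{ on }(-\infty,0],\qquad\psi''>0\text{ on }(0,1),\qquad\psi'=1\text{ on }[1,\infty).
\end{equation}
Let $\kappa=1/(4C_0)$, and let $\lambda>0$ be a sufficiently small absolute constant. The constants $c,C$ in the construction and in Lemmas~\ref{lem:class}--\ref{lem:hidden} do not depend on $\lambda$. For $k\ge1$, put
\[
 \lambda_j=\lambda^{11^{j+1}}\ \ (j\ge-1),\qquad\theta_j=\lambda_{j-1}^2,\qquad K_j=\lambda_j^{-4},
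\]
\[
 K=K_k,\qquad\mu=\lambda_{k+1}=K^{-11/4},\qquad R=e^{2K},\qquad m=\lceil e^{9K}\rceil .
\]
In particular $\lambda_{j+1}/\theta_{j+1}^2=\lambda_j^7$.

Consider the tree with root $o$ in which each vertex $u$ of depth $j\le k$ has four blocks of $m$ children. The leaves have depth $k+1$. A point $x$ has one coordinate $x_u$ for each vertex, and $z_u^+,w_u^+,z_u^-,w_u^-\in\R^m$ are the coordinates in the four blocks below $u$. For $u$ of depth $j\le k$, set
\[
 \vphi_u(x)=\sum_\pm\Bigl[\lambda_jP(\pm x_u/\theta_j,z_u^\pm)+\lambda_j^3Q_{K_j}(z_u^\pm,w_u^\pm)\Bigr].
\]
The potential is
\[
 \vphi(x)=\frac\mu2|x|^2+\psi(|x_o|-1)+\sum_u\vphi_u(x).
\]
The terms $\vphi_u$ of a given depth involve disjoint sets of variables. Part (a) of the two lemmas therefore gives
\begin{equation}\label{eq:gbounds}
 \mu I\preceq g\preceq C\Bigl(1+\sum_{j=0}^k\bigl(\lambda_{j-1}^7+\lambda_j^3e^{2K_j}\bigr)\Bigr)I\preceq e^{2K}I .
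\end{equation}
Thus $\vphi$ is a Legendre potential whose primal and dual domains are the whole space. Also $\partial\vphi(0)=0$.

We now \emph{mark} vertices at random. The root is marked. Each marked vertex that is not a leaf has one marked child in each of its four blocks, chosen uniformly and independently. For such a vertex $u$, of depth $j$, let $i_\pm$ and $l_\pm$ be the positions of its marked children in $z_u^\pm$ and $w_u^\pm$. Define
\[
 F_u(x)=\sum_\pm\Bigl[\lambda_j\,p_{i_\pm}(\pm x_u/\theta_j,z_u^\pm)+\lambda_j^3\,q_{K_j,l_\pm}(z_u^\pm,w_u^\pm)\Bigr].
\]
Let $F$ be the sum of these functions, let $\zeta(x)=\psi'(2-|x|/R)$, and put
\[
 f(x)=\vphi(x)+\kappa\lambda x_o+\kappa\,\zeta(x)F(x).
\]
The cutoff $\zeta$ equals $1$ for $|x|\le R$ and $0$ for $|x|\ge2R$.

\begin{lemma}\label{lem:class}
For every marking, $\frac12g\preceq\partial^2f\preceq\frac32g$ and $f(0)-\inf f\le\frac12$.
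\end{lemma}
\begin{proof}
By part (a) of the two lemmas, $\pm\partial^2F\preceq C_0g$ and $|\partial F|\le C\sum_j4^j\lambda_j/\theta_j\le1$. By part (b), $F$ vanishes near $0$, so $|F(x)|\le|x|$. The operator norm of $\partial^2(\zeta F)-\zeta\,\partial^2F$ is thus at most $C/R\le\mu$. Hence $\pm\kappa\,\partial^2(\zeta F)\preceq\kappa(C_0+1)g\preceq\frac12g$.

Next, $\partial f(0)=\kappa\lambda e_o$ and $\psi(|x_o|-1)\ge\max\{0,|x_o|-2\}$. Therefore
\[
 f(x)-f(0)\ge\kappa\lambda x_o+\tfrac12D(x,0)\ge\kappa\lambda x_o+\tfrac12\psi(|x_o|-1)\ge-2\kappa\lambda.\qedhere
\]
\end{proof}

\subsubsection{Stationarity forces a large coordinate at a marked leaf}
Call a vertex $u$ of depth $j$ \emph{large} at $x$ if $|x_u|\ge2\theta_j$.

\begin{lemma}\label{lem:leaf}
If $x$ is $1$-stationary, then $|x|<R$ and some marked leaf is large at $x$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:class} and \eqref{eq:gbounds}, $\partial f(x)[x]\ge\frac\mu2|x|^2-|x|$. If $|x|\ge R$, then \eqref{eq:test} with $v=x$ bounds the gradient norm from below by $e^{-K}(\mu R/2-1)>1$. Hence $|x|<R$, and $\zeta=1$ near $x$.

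Let $\mathcal B$ be a block at depth $j+1$, or $\mathcal B=\{o\}$ with $j=-1$. Let $v$ be supported on $\mathcal B$, with $|v|\le1$. The terms $\frac\mu2|x|^2$, $\vphi_u$ and $\kappa F_u$ with $u\in\mathcal B$, where present, together contribute at most
\begin{equation}\label{eq:downstream}
 C\lambda_j^7\ \text{ to }g_x(v,v),\qquad
 C\lambda_j^7\sum_{u\in\mathcal B}|v_ux_u|\ \text{ in absolute value to }\partial f(x)[v].
\end{equation}
The first bound follows from Lemma~\ref{lem:switch}(a) and $\mu\le\lambda_j^7$. For the second, the derivatives of $\vphi_u$ and $F_u$ in $x_u$ are at most $C\lambda_{j+1}/\theta_{j+1}$ in absolute value, and by Lemma~\ref{lem:switch}(b) they vanish unless $|x_u|\ge\theta_{j+1}$.

If the root is not large, then $v=e_o$ gives $\partial f[v]\ge\kappa\lambda/2$ and $g(v,v)\le C\lambda^7$. By \eqref{eq:test}, this contradicts stationarity. So the root is large.

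Now let $u$ be a large marked vertex of depth $j\le k$. It suffices to show that $u$ has a large marked child. Suppose it has none. Choose the sign for which $\pm x_u/\theta_j\ge2$, and drop it from the notation $z,w,i,l$. Then $|z_i|,|w_l|<2\lambda_j^2$. Apart from the terms covered by \eqref{eq:downstream}, only $\vphi_u$ and $F_u$ depend on $z$ or $w$ near $x$.

\emph{Case $|z|\le3$.} In the block $z$, take $v=e_i$ if $|z|<1$, and $v=e_i-z_iz/|z|^2$ otherwise. Then $|v|\le1$ and $v_i\ge1/2$. Lemma~\ref{lem:switch}(c), Lemma~\ref{lem:kink}(c) and \eqref{eq:downstream} give
\[
 \partial f[v]\ge\kappa\lambda_j/2-C\lambda_j^7,\qquad g(v,v)\le C\lambda_j^3 .
\]

\emph{Case $|z|>3$.} In the block $w$, take $v=e_l$. Lemma~\ref{lem:kink}(d) and \eqref{eq:downstream} give
\[
 \partial f[v]\ge\kappa\lambda_j^3-C\lambda_j^5,\qquad
 g(v,v)\le C\lambda_j^3(w_l^2+1/K_j)+C\lambda_j^7\le C\lambda_j^7 .
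\]
In both cases, the right-hand side of \eqref{eq:test} is at least $c/\lambda_j>1$, a contradiction.
\end{proof}

\subsubsection{One generation per query}
\begin{lemma}\label{lem:hidden}
For any randomized method with at most $k$ queries, the probability over the marking and the method that the output is $1$-stationary is at most $1/2$.
\end{lemma}
\begin{proof}
Call $u$ \emph{visible} at $x$ if the squared coordinates of $u$ and its children add up to at least $e^{-4K}$. Each coordinate occurs in at most two of these sums. If $|x|\le2R$, then at most $8e^{8K}$ vertices are visible. Since $\theta_j\ge K^{-1/2}>e^{-2K}$ for $j\le k+1$, an invisible vertex is not large. By part (b) of the two lemmas, $F_u$ vanishes near $x$ whenever $u$ is invisible at $x$.

Fix the internal randomness of the method. We may assume that it makes exactly $k$ queries. Define $f_t$ like $f$, but keep only the terms $F_u$ with $u$ of depth less than $t$. Then $f_t$ depends only on the marks of depth at most $t$. Run the method with its $t$-th query answered according to $f_t$. Let $X_1,\dots,X_k$ be the queries and $X_{k+1}$ the output. The point $X_t$ depends only on the marks of depth less than $t$.

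Call the marking \emph{bad} if, for some $t\le k+1$, we have $|X_t|\le2R$ and a marked vertex of depth at least $t$ is visible at $X_t$. Given all marks of smaller depth, each such vertex is uniformly distributed in a block of size $m$. There are at most $4^{k+2}$ marked vertices, so
\[
 \mathbb P(\text{bad})\le(k+1)\,4^{k+2}\cdot8e^{8K}/m\le1/2 .
\]
If the marking is not bad, then $f=f_t$ near $X_t$ for every $t$. For $|X_t|>2R$ this holds because $\zeta$ vanishes there. By induction, the run coincides with the run on $f$. At the output, either $|X_{k+1}|>2R$ or no marked leaf is large. By Lemma~\ref{lem:leaf}, the output is not $1$-stationary.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:hidden}, every method with at most $k$ queries fails with probability at least $1/2$ for some marking. The dimension $n_k$ of the construction is at most $(4m)^{k+2}\le e^{K^2}$. Since $K=\lambda^{-4\cdot11^{k+1}}$ and $\lambda$ is now fixed, we get $\log\log\log n_k\le C(k+1)$.

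Given a large $n$, take the largest $k$ with $n_k\le n$. Then $k\ge c\log\log\log n$. Add $\frac12|x'|^2$ to both $\vphi$ and $f$ in the remaining $n-n_k$ variables $x'$. This reveals nothing about the marking and does not decrease the gradient norm. Finally, multiply $f$ by $3\eps^2/(2L)$ and $\vphi$ by $9\eps^2/(4L^2)$. Gradient norms are multiplied by $\eps$, and Lemma~\ref{lem:class} gives $\frac L3g\preceq\partial^2f\preceq Lg$ and $f(0)-\inf f\le\eps^2/L\le\Delta$. This proves (L).

Let $T=L\Delta/\eps^2$. For $\vphi=\frac12|\cdot|^2$, randomized methods with access to all derivatives need $\Omega(T)$ queries when $T\ge C$ and $n\ge CT^2\log(2T)$ \cite[Theorem~2]{CDHS}. Together with (U) and (L), this gives the last assertion.
\end{proof}

\section{Explicit Methods}\label{sec:explicit}

\subsection{Random mirror steps}\label{sec:random}
Proposition~\ref{prop:variational} uses one query, but it requires the solution of nonconvex problems involving $\vphi$. We now replace it by a random step. Again let $L=1$.

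Given $x$ with $G_x\ne0$ and $0<s<1$, put $h=s^2\A_s(x)$ and $\Sigma=\{p:\Psi_x(p)\le h\}$. This is a convex body containing $0$ and $-sG_x$. Choose $v_i=a_i-b_i$, with $a_i,b_i\in\Sigma$ and $1\le i\le n$, such that every element of $\Sigma-\Sigma$ is a linear combination of the $v_i$ with coefficients in $[-2,2]$. Such an approximate barycentric spanner can be computed with $O(n^2\log(2n))$ linear optimizations over $\Sigma$~\cite{AK}. Draw $\tau_0,\dots,\tau_n$ independently and uniformly from $[\frac13,\frac23]$, and define $y$ by
\begin{equation}\label{eq:randomstep}
 \eta_y=\eta_x+p,\qquad p=-\frac{\tau_0s}2\,G_x+\frac1{2n}\sum_{i=1}^n(b_i+\tau_iv_i).
\end{equation}

\begin{theorem}[Randomized method]\label{thm:random}
Let $n\ge16$ and $L=1$. Take $N$ mirror steps of size $1/16$ and select the queried point with the smallest $\A_{1/16}$. Continue with the random steps of Proposition~\ref{prop:refine} until $s\le n^{-2}$. Return the current point if its gradient vanishes, and the point \eqref{eq:randomstep} otherwise. This method makes $N+O(\log\log n)$ queries, and its output satisfies
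\[
 \EE\|\ggrad f(y)\|^2_{g(y)}\le C\Delta/N .
\]
\end{theorem}
\begin{proof}
The bound \eqref{eq:refined} holds in expectation, and $s_J\le n^{-2}$ for some $J=O(\log\log n)$. Condition on the resulting point $x$. For all $\tau_0,\dots,\tau_n\in[0,1]$, the vector $p$ lies in $\Sigma$. Moreover $\eta_x+p\in M^\ast$, since $\eta_x-\tau_0sG_x\in M^\ast$.

A smooth convex function $[0,1]\to[0,h]$ has derivative bounded by $3h$ in absolute value on $[\frac13,\frac23]$. Its mean second derivative on this interval is thus at most $18h$. Applying this to $\Psi_x(p)$ in each $\tau_i$ separately gives
\[
 \EE\|G_x\|^2_{\ast,y}\le72\,h/s^2,\qquad\EE\|v_i\|^2_{\ast,y}\le72\,n^2h .
\]
Let $e=G_y-G_x$. Lemma~\ref{lem:exchange} gives $(p\pm e)/2\in\Sigma$, so $e\in\Sigma-\Sigma$. Hence
\[
 \EE\|e\|^2_{\ast,y}\le4n\sum_{i=1}^n\EE\|v_i\|^2_{\ast,y}\le288\,n^4h\le288\,h/s^2 .
\]
Thus $\EE\|G_y\|^2_{\ast,y}\le720\,\A_s(x)$, and the claim follows from \eqref{eq:refined}.
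\end{proof}

\subsection{Separable potentials and negative entropy}\label{sec:separable}
For separable potentials, a dominating metric can be found coordinate by coordinate.

\begin{proposition}[Separable potentials]
Let $\vphi(x)=\sum_i\vphi_i(x_i)$ be a Legendre potential, let $f$ satisfy \eqref{eq:N} and $f(x_0)-\inf f\le\Delta$, and let $x_{k+1}=T_\alpha(x_k)$ with $0<\alpha L<1$. Let $(y_k)_i$ maximize $\vphi_i''$ on the interval between $(x_k)_i$ and $(x_{k+1})_i$. Then
\[
 \sum_{k=0}^\infty\|\ggrad f(y_k)\|^2_{g(y_k)}\le\frac{(1+\alpha L)^2}{\alpha(1-\alpha L)}\,\Delta .
\]
\end{proposition}
\begin{proof}
Put
\[
 \mathcal S_k=\frac{\Dsym(x_k,x_{k+1})}{\alpha^2}=\int_0^1\|G_{x_k}\|^2_{\ast,T_{t\alpha}(x_k)}\,dt .
\]
We have $g\preceq g(y_k)$ on the coordinate box spanned by $x_k$ and $x_{k+1}$. This box contains the dual geodesic from $x_k$ to $x_{k+1}$, so $\|G_{x_k}\|^2_{\ast,y_k}\le\mathcal S_k$. It also contains the primal segment from $x_k$ to $y_k$. Lemma~\ref{lem:domination}, applied to $f/L$, and the monotonicity of each $\vphi_i'$ give
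\[
 \|G_{y_k}-G_{x_k}\|^2_{\ast,y_k}\le L^2\Dsym(x_k,y_k)\le\alpha^2L^2\mathcal S_k .
\]
Hence $\|G_{y_k}\|^2_{\ast,y_k}\le(1+\alpha L)^2\mathcal S_k$. Finally, $\sum_k\mathcal S_k\le\Delta/(\alpha(1-\alpha L))$ by \cite[Proposition~4.1]{EP}.
\end{proof}

For negative entropy and for Burg's entropy, $y_k$ is the componentwise minimum of $x_k$ and $x_{k+1}$. Under \eqref{eq:N}, this choice of output removes the bound on the positive part of the gradient assumed in \cite[Corollary~4.4]{EP}.

\section{Conclusion}
A bound on the dual covariant derivative of the gradient suffices for Riemannian stationarity at the Euclidean rate, for every Legendre potential. Control of the cubic tensor can be replaced by $O(\log\log\log n)$ additional queries, and this number is optimal. We do not know whether the optimal additive term can be attained using only convex computations with the potential. Theorem~\ref{thm:random} attains $\log\log n$ in this way.

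\appendix
\section{Proofs of auxiliary results}\label{app}
Let $\psi$ be as in \eqref{eq:ramp}. Dots denote derivatives along a straight line with direction $v$.

\subsection{The switch}
\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Let $\beta=6/\psi(1)$ and
\[
 \xi=\beta\psi(2-t)+\sqrt{1+|z|^2},\qquad
 P=3\psi\Bigl(\frac{\xi-4}3\Bigr)+\beta t,\qquad p_i=\psi'(6-\xi)\,z_i .
\]
The functions $\xi$ and $P$ are smooth and convex, and their first and second derivatives are bounded independently of $m$. If $t\le1$, then $\xi\ge7$, so $p_i=0$ and $\partial_tP=-\beta+\beta=0$. This proves (b). As $P$ is even in $z$, it also gives $\partial P(0)=0$. If $t\ge2$ and $|z|<7/2$, then $\xi<4$, which proves (c).

Outside the set $\{5\le\xi\le6\}$, the function $p_i$ is locally equal to $0$ or to $z_i$. On this set $|z|\le6$. There $|\partial p_i|\le C$ and $\ddot\xi\ge c|\dot z|^2$, and the choice of $\psi$ gives $\ddot P\ge c(\dot\xi^2+\ddot\xi)$. Therefore
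\[
 |\ddot p_i|\le C\bigl(\dot\xi^2+\ddot\xi+|\dot\xi\dot z_i|\bigr)\le C\ddot P,
\]
which proves (a).
\end{proof}

\subsection{The kink}
\begin{proof}[Proof of Lemma~\ref{lem:kink}]
On vectors $Y=(Y_0,Y_1,w)\in\R^2\times\R^m$, define a norm $\nu$ by
\[
 \nu(Y)^2=\|Y\|_4^2+|w|^2/K .
\]
It is smooth away from $0$ and nondecreasing in $Y_1\ge0$. It satisfies $\nu\le\sqrt2\,|\cdot|$ and $\partial^2(\nu^2)\preceq8I$. Hence $|\partial\nu|\le\sqrt2$ and $\partial^2\nu\preceq(4/\nu)I$. Put
\[
 \delta=e^{-2K},\qquad r(z)=\psi(|z|-1),\qquad Y=(\delta,r(z),w),\qquad V(z,w)=\nu(Y).
\]
Then $V$ is smooth, convex and even, and
\begin{equation}\label{eq:V}
 V\ge\max\{\delta,r,|w_i|\},\qquad|\partial V|\le C,\qquad\partial^2V\preceq C(1+1/V)I .
\end{equation}
Define $\rho$ and $a$ on $(0,\infty)$ by
\[
 \rho'(u)=2+\tanh\Bigl(\frac{\log u}K\Bigr),\qquad a(u)=\psi'\Bigl(1+\frac{\log u}K\Bigr),
\]
and set $Q_K=\rho(V)$ and $q_{K,i}=a(V)\,w_i$. We have $1\le\rho'\le3$ and $0<\rho''(u)\le1/(Ku)$. Thus $Q_K$ is convex, and $\partial Q_K(0)=0$ because it is even. The function $a$ vanishes for $u\le e^{-K}$ and equals $1$ for $u\ge1$. On $[e^{-K},1]$,
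\begin{equation}\label{eq:rho}
 \rho''(u)\ge\frac c{Ku},\qquad|a'(u)|\le\frac C{Ku},\qquad|a''(u)|\le\frac C{Ku^2}.
\end{equation}

(a) The first two bounds follow from \eqref{eq:V} and the bounds on $\rho$ and $a$. For the third, write $\dot Y=(\dot V/V)Y+Y'$. By homogeneity, $\partial\nu[Y']=0$ and $\partial^2\nu[\dot Y,\dot Y]=\partial^2\nu[Y',Y']$. Since $\partial_{Y_1}\nu\ge0$ and $\ddot r\ge0$,
\[
 V\ddot V\ge V\,\partial^2\nu[Y',Y']=\tfrac12\,\partial^2(\nu^2)[Y',Y']\ge|Y'_w|^2/K,
\]
where $Y'_w$ is the $w$-part of $Y'$. As $|w_i|\le V$, this gives
\begin{equation}\label{eq:wdot}
 \dot w_i^2\le2\dot V^2+2KV\ddot V .
\end{equation}
Outside the set $\{e^{-K}\le V\le1\}$, the function $q_{K,i}$ is locally linear. On this set, \eqref{eq:V}--\eqref{eq:wdot} yield
\begin{align*}
 |\ddot q_{K,i}|&=\bigl|a''w_i\dot V^2+a'w_i\ddot V+2a'\dot V\dot w_i\bigr|
 \le\frac{C(\dot V^2+\dot w_i^2)}{KV}+C\ddot V\\
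 &\le C\Bigl(\frac{\dot V^2}{KV}+\ddot V\Bigr)
 \le C\bigl(\rho''\dot V^2+\rho'\ddot V\bigr)=C\ddot Q_K .
\end{align*}

(b) If $|(z,w)|<\delta$, then $r=0$ and $V<3\delta<e^{-K}$, so $a(V)=0$.

(c) For these directions $\dot r=0$ and $\dot w=0$. Thus $\dot V=0$ and $\ddot V=\partial_{Y_1}\nu\cdot\ddot r\le C$, which gives the claim.

(d) If $|z|\ge3$, then $V\ge\|Y\|_4\ge\psi(2)>1$, so $q_{K,i}=w_i$ nearby. Differentiating $V^2$ in $w_i$ gives, for $|w_i|\le1$,
\[
 |\partial_{w_i}V|\le2|w_i|,\qquad\partial_{w_i}^2V\le3w_i^2+1/K .
\]
The bounds on $Q_K$ follow from $\rho'\le3$ and $\rho''(V)\le1$.
\end{proof}

\end{document}
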